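# OPTIMAL SCALING OF THE RANDOM WALK METROPOLIS: THE PRICE OF USING FINITELY MANY DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sherlock's coordinate-free criteria for the 0.234 rule assume a spherically symmetric proposal. We determine what is lost when the proposal is confined to $\kappa d$ fixed directions in dimension $d$. Efficiency is the stationary expected squared jump distance, relative to a spherical proposal tuned by the 0.234 rule, as $d\to\infty$ with $\kappa\ge1$ fixed. For every choice of the directions and their probabilities, we construct smooth targets which satisfy the criteria and on which the efficiency is at most $1-c/\sqrt\kappa$. This holds even if the step length is optimised separately in each direction. Independent uniformly distributed directions achieve at least $1-C/\sqrt\kappa$ on all targets satisfying the criteria simultaneously, so the order is exact. Sherlock's theorem extends to some sequence of proposals with $N$ directions if and only if $N/d\to\infty$.

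*Keywords:* Random walk Metropolis; optimal scaling; lower bound; direction sampling

*2020 Mathematics Subject Classification:* Primary 60J22; Secondary 65C05

## 1. Introduction

The random walk Metropolis (RWM) explores a density $\pi$ on $\mathbb R^d$ as follows. From the current value $x$ it draws a jump $Y$ from a symmetric distribution, and moves to $x+Y$ with probability $1\wedge\pi(x+Y)/\pi(x)$. The user must decide how far to jump, and in which directions.

Optimal scaling theory addresses the first decision. Sherlock [13] gave conditions on the gradient and Hessian of $\log\pi$ under which the limiting expected squared jump distance (ESJD) is maximised at acceptance rate 0.234. These conditions are invariant under rotations, and the proposal is assumed to be invariant too. Many algorithms, however, use only finitely many directions. Updating one randomly chosen component uses $d$ directions, and doing so in one of $\kappa$ coordinate systems uses $\kappa d$. To inherit the guarantee of [13], such a proposal must cope with every target in the class, in every orientation.

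In this article we show that the smallest possible worst-case loss of ESJD with $\kappa d$ directions is of exact order $\kappa^{-1/2}$. The main work is the lower bound, which covers arbitrary directions with arbitrary probabilities. It implies that no arrangement reduces the loss of random directions by more than a constant factor. Gaussian targets cannot prove this, because on them an isotropic set of directions loses nothing. We use polynomial deformations of a Gaussian, adapted to the given directions.

### 1.1. Existing results on the choice of proposal

The 0.234 rule was proved in [12] for product targets and Gaussian proposals. It was extended to spherical proposals in [14], for elliptically symmetric unimodal targets, and then in [13]. The later conditions of Yang, Roberts and Rosenthal [17] allow sparse dependence in the target, with Gaussian proposals. Non-Gaussian proposals on product targets are studied in [11].

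The closest comparison between sets of directions is due to Neal and Roberts [10]. For product and exchangeable normal targets, they show that updating a random fixed proportion of the components gives the same optimal efficiency as updating all of them. Li *et al.* [8] simulate nonspherical proposals on a Gaussian target and suggest that the symmetry assumption in [13] can be weakened. We know of no earlier bound on the worst-case efficiency of finitely many directions over the class in [13].

Several of our tools have precedents. The upper bound parallels the fact that order $d/\varepsilon^2$ random vectors embed Euclidean space in $\ell_1$ with distortion $1+\varepsilon$ [2], [3]. Bounding a moment tensor below by its diagonal terms goes back to Welch [16]; see [1] for a recent use for approximate designs. Our targets are high-dimensional versions of the twisted Gaussians of [4]. The tensor norms that we use appear in [7], and Lemma 1(a) is an estimate of the kind proved in [9].

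### 1.2. Outline of this article

Section 2 introduces the notation and Section 3 states the results. Section 4 constructs the targets and checks that they satisfy the criteria. Section 5 discusses the scope of the results. The remaining proofs are in Appendix A.

## 2. Notation

### 2.1. Sequences and derivatives

Targets and proposals are indexed by $d$. The index is suppressed, and all limits are as $d\to\infty$. The letters $c$ and $C$ denote positive absolute constants which may change between occurrences.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. The standard Gaussian density and distribution function are $\phi$ and $\Phi$, and $\mathrm{He}_n$ is the monic Hermite polynomial of degree $n$.

Throughout, $X\sim\pi$ and $Z\sim N(0,I_d)$ are independent, and $W:=Z/\sqrt d$. We set $M:=\nabla\log\pi$ and let $H$ be the Hessian of $-\log\pi$.

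### 2.2. Directions, acceptance rate and jump distance

At stationarity, a proposed jump $y$ is accepted with probability
$$a(y):=\int\pi(x)\wedge\pi(x+y)\,dx .$$
A proposal $Y$ therefore has acceptance rate $\mathbb E[a(Y)]$ and ESJD $\mathbb E[|Y|^2a(Y)]$.

A *direction law* is a probability measure $p$ on the unit sphere. It *has at most $N$ directions* if it is supported on at most $N$ points. A proposal has direction law $p$ if $Y=RU$, where $U\sim p$ and the real variable $R$ is symmetric given $U$. The best ESJD available to such proposals is
$$J(\pi,p):=\int\sup_{t>0}t^2a(tu)\,p(du).$$
Here the step length may depend on both the direction and the target.

Finally, let $h(\mu):=2\mu^2\Phi(-\mu/2)$. Its maximum is $h_*\approx1.326$, attained at $\mu_*\approx2.38$, and $2\Phi(-\mu_*/2)\approx0.234$.

### 2.3. Tensors

A tensor $A$ of order $r\ge2$ is an $r$-linear form on $\mathbb R^d$. We write $A(u_1,\dots,u_k,\cdot)$ for the tensor left after filling its first $k$ slots. Dividing the slots into two nonempty sets turns $A$ into a matrix, called a *flattening*. Let $\|A\|_*$ be the largest operator norm of a flattening. Then
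$$|A(u,\cdot)|\le\|A\|_*|u|,\qquad |A|^2\le d\,\|A\|_*^2. \tag{1}$$
Neither symmetrisation nor applying a linear map of norm at most 1 in a slot increases $\|A\|_*$. For a direction law $p$, define
$$g_r(p):=\sup\Big\{\int A(u,\dots,u)\,p(du):\ A\text{ of order }r,\ \|A\|_*\le1\Big\}.$$

## 3. Theoretical results

### 3.1. The criteria

A sequence of targets is *admissible* if $\log\pi$ is twice continuously differentiable, $\operatorname{tr}H\neq0$ almost everywhere, and there are positive sequences $\tilde M$ and $\tilde H$ for which the following conditions of [13] hold. The limits are in probability.

**Condition 1.** (Shell conditions.) $|M(X)|/\tilde M\to1$ *and* $\operatorname{tr}H(X)/\tilde H\to1$.

**Condition 2.** (Relative variability.) *For every $\mu>0$,*
$$\sup_{0\le t\le\mu}\tilde H^{-1}\big|Z^\top\{H(X+t\tilde M\tilde H^{-1}Z)-H(X)\}Z\big|\to0 .$$

**Condition 3.** (Eccentricity.) $\|H(X)\|/\operatorname{tr}H(X)\to0$.

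Put $\ell:=\sqrt d\,\tilde M/\tilde H$. Theorem 1 of [13] states the following for admissible targets. Let $U$ be spherically symmetric with $|U|\to1$ in mean square, let $Y=\mu\ell U$, and let $T$ be positive definite with $\|T\|/\operatorname{tr}T\to0$. Then, for every $\mu>0$,
$$\mathbb E[a(Y)]\to2\Phi(-\mu/2), \tag{2}$$
$$\frac{d}{\ell^2\operatorname{tr}T}\,\mathbb E[Y^\top TY\,a(Y)]\to h(\mu). \tag{3}$$

The 0.234 rule thus delivers an ESJD asymptotic to $h_*\ell^2$. We define the *worst-case efficiency* of a sequence of direction laws by
$$\operatorname{eff}(p):=\inf_{\text{admissible targets}}\ \liminf_{d\to\infty}\frac{J(\pi,p)}{h_*\ell^2}.$$
The standard Gaussian target shows that $\operatorname{eff}(p)\le1$ for every $p$. By (3), the uniform law on the sphere attains 1.

### 3.2. Finitely many directions

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge1$, and in each dimension let $p$ have at most $\kappa d$ directions. Then there is an admissible sequence of targets, with $\log\pi$ a polynomial and $\tilde M^2=\tilde H=d$ (so that $\ell=1$), for which*
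$$\limsup_{d\to\infty}J(\pi,p)\le h_*\Big(1-\frac{c}{\sqrt\kappa}\Big).$$
*For these targets, both limits in Condition 1 hold in mean square and $\nabla\pi$ vanishes at infinity.*

By the last sentence, the targets also satisfy the strong shell and regularity conditions of [13, Theorem 2(a)].

For the converse, let $N=N(d)\ge d$, and draw $u_1,\dots,u_N$ independently and uniformly from the sphere. These vectors are then fixed. The proposal is
$$Y=\mu\ell R\,u_\iota, \tag{4}$$
where $\iota$ is uniform on $\{1,\dots,N\}$, and $R$ is an independent symmetric variable with $|R|\to1$ in mean square. For example, $R$ may be a random sign.

**Theorem 2.** *Let $\rho:=\limsup d/N$. For almost every choice of the directions, the following hold simultaneously for all admissible sequences of targets and all $\mu>0$.*

(a) *The proposal (4) satisfies*
$$\limsup_{d\to\infty}\big|\mathbb E[a(Y)]-2\Phi(-\mu/2)\big|\le C\sqrt{(1+\mu)\rho}.$$

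(b) *If $\rho=0$ then it satisfies (2), and it satisfies (3) for every sequence of positive definite $T$ with $\|T\|/\operatorname{tr}T\to0$.*

The target may be chosen after the directions have been drawn. Admissibility is used only through the validity of (2) for Gaussian proposals, so Theorem 2 applies to every sequence of targets and scales $\ell$ with that property.

Taking $N=\lfloor\kappa d\rfloor$ and $\mu=\mu_*$ gives the exact order of the loss.

**Corollary 1.** *For every $\kappa\ge1$,*
$$\frac c{\sqrt\kappa}\ \le\ 1-\sup_p\operatorname{eff}(p)\ \le\ \frac C{\sqrt\kappa},$$
*where the supremum is over sequences of direction laws with at most $\kappa d$ directions.*

Theorem 2(b), together with Theorem 1 applied along a subsequence, gives a threshold.

**Corollary 2.** *There exist symmetric vectors $U$, using at most $N(d)$ directions, such that $Y=\mu\ell U$ satisfies (2) and (3) for all admissible targets, if and only if $N(d)/d\to\infty$. For these proposals the limiting optimal acceptance rate is 0.234.*

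**Remark 1.** Suppose that $p$ is isotropic, meaning that $d\int uu^\top p(du)=I$. On an admissible Gaussian target with precision matrix $B$, Jensen's inequality gives
$$J(\pi,p)=h_*\int\frac{p(du)}{u^\top Bu}\ \ge\ \frac{h_*d}{\operatorname{tr}B}\ \sim\ h_*\ell^2 .$$
The loss in Theorem 1 is therefore a non-Gaussian effect. For isotropic $p$ our targets have $\mathbb E[H(X)]=I$, so the same loss occurs in the Hessian metric proposed in [13].

### 3.3. A bound for general direction laws

The Hermite recurrence shows that $\mathrm{He}_{47}$ and $\mathrm{He}_{49}$ have no common nonzero root. We may therefore fix $q\in\{48,50\}$ with $\mathrm{He}_{q-1}(\mu_*/2)\ne0$. Also $\mathrm{He}_3(\mu_*/2)\neq0$. Theorem 1 rests on two propositions, the first of which holds for any direction law.

**Proposition 1.** *For every sequence of direction laws there are targets, with the regularity and normalisation listed in Theorem 1 and with $\mathbb E[H(X)]=I$, such that*
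$$J(\pi,p)\le h_*-c\max\{g_4(p),g_q(p)\}+o(1).$$

**Proposition 2.** *Let $d\ge64$ and $\kappa\ge1$, and let $p$ give probability $p_j$ to $u_j$ for $1\le j\le N\le\kappa d$. Suppose that, for some orthogonal projection $P_0$, the vectors $v_j:=P_0u_j$ satisfy*
$$d\sum_jp_jv_jv_j^\top\preceq2I,\qquad\sum_jp_j|v_j|^2\ge\tfrac18 .$$
*Then $\max\{g_4(p),g_q(p)\}\ge c/\sqrt\kappa$.*

Proposition 1 also applies to block updates. For an orthonormal basis $(e_i)$, the tensor $\sum_ie_i^{\otimes4}$ has $\|\cdot\|_*$-norm 1. Its value is at least $1/k$ on any unit vector with at most $k$ nonzero coordinates.

**Corollary 3.** *Fix $k$. If every proposal changes at most $k$ coordinates in some orthonormal basis, then $\operatorname{eff}(p)\le1-c/k$, whatever the law of the block and of the direction within it.*

## 4. Example

We now construct the targets of Proposition 1. Let $r\in\{4,q\}$ and $n:=r-1$, and let $A$ be a symmetric tensor of order $r$ with $\|A\|_*\le1$. Given a subspace $\mathcal E$, write $x=x'+x''$ with $x'\in\mathcal E$ and $x''\in\mathcal E^\perp$.

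Let $G\sim N(0,I_d)$, and let ${:}x'^{\otimes n}{:}\;=\mathbb E[(x'+\mathrm iG')^{\otimes n}]$ be the Wick power. Define $b:\mathcal E\to\mathcal E^\perp$ and a symmetric matrix $Q$ by
$$w\cdot b(x')=\langle A(w,\cdot),{:}x'^{\otimes n}{:}\rangle\quad(w\in\mathcal E^\perp),\qquad v^\top Qv=\mathbb E|\partial_{v'}b(G')|^2 .$$
By (1), $0\preceq Q\preceq CI$. For $0<\varepsilon\le1$, the matrix $S:=(I+\varepsilon^2Q)^{-1/2}$ preserves $\mathcal E$ and is the identity on $\mathcal E^\perp$. The target is
$$\pi(x)\propto\exp\big(-\tfrac12|\Gamma(x)|^2\big),\qquad\Gamma(x):=Sx-\varepsilon\,b(Sx'). \tag{5}$$

The map $\Gamma$ has constant Jacobian determinant, so we may take $G=\Gamma(X)$. Its inverse is polynomial:
$$X=S^{-1}(G+\varepsilon b(G')).$$
Hence $\pi$ and its derivatives decay faster than any power. By (1), $\operatorname{var}(u\cdot X)\le C$ for every unit vector $u$.

For $u\in\mathbb R^d$, write $v=Su$. Since $\partial_{v'}b(G')$ has mean zero and is independent of $G''$,
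$$\mathbb E[(u\cdot M(X))^2]=|v|^2+\varepsilon^2\,\mathbb E|\partial_{v'}b(G')|^2=|u|^2. \tag{6}$$
Thus $\mathbb E[H(X)]=I$, and in particular the polynomial $\operatorname{tr}H$ is nonzero almost everywhere.

Error terms will be measured by
$$\eta(u):=|A(v',v',\cdot)|^2+|A(v',v'',\cdot)|^2+\operatorname{var}|\partial_{v'}b(G')|^2 .$$
Lemma 2 in Appendix A shows that $\mathbb E[\eta(W)]\to0$. We now check admissibility with $\tilde M^2=\tilde H=d$. The estimates are uniform in $r$, $A$, $\mathcal E$ and $\varepsilon$.

*Relative variability condition.* With $v=SW$, expand $\Gamma(X+tW)=G+\sum_{k=1}^nt^k\Gamma_k$, where
$$\Gamma_1=v-\varepsilon\,\partial_{v'}b(G'),\qquad\Gamma_k=-\varepsilon\,\partial_{v'}^kb(G')/k!\quad(k\ge2).$$
Given $W$, the variable $|\Gamma_1|^2$ has mean $|W|^2$ by (6), and variance at most $C\eta(W)$. So $|\Gamma_1|^2\to1$ in mean square.

For $k\ge2$, the vector $\Gamma_k$ lies in $\mathcal E^\perp$ and is independent of $G''$. Lemma 1(c) then gives
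$$\mathbb E[(G\cdot\Gamma_k)^2]=\mathbb E|\Gamma_k|^2\to0 .$$
Every coefficient of degree at least 3 in the polynomial $t\mapsto\frac12|\Gamma(X+tW)|^2$ therefore tends to 0 in probability. The second derivative of this polynomial is $W^\top H(X+tW)W$, which proves Condition 2.

*Eccentricity condition.* The same expansion gives $W^\top H(X)W=|\Gamma_1|^2+2G\cdot\Gamma_2\to1$ in mean square. On the other hand,
$$\mathbb E[(W^\top H(X)W-1)^2]=\mathbb E[(d^{-1}\operatorname{tr}H(X)-1)^2]+2d^{-2}\,\mathbb E|H(X)|^2 .$$
So $\operatorname{tr}H(X)/d\to1$ in mean square and $\mathbb E|H(X)|^2=o(d^2)$. Condition 3 follows.

*Shell conditions.* It remains to treat the gradient. Integration by parts gives
$$\Delta^2:=\mathbb E[(|M|^2-\operatorname{tr}H)^2]=\mathbb E|H|^2+\mathbb E[M^\top HM].$$
By the Cauchy–Schwarz inequality, the right-hand side is at most $o(d^2)+o(d)(\Delta+Cd)$. Hence $\Delta=o(d)$, and $|M(X)|^2/d\to1$ in mean square. This proves Condition 1 in its mean-square form.

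## 5. Discussion

Spherical symmetry in the general criteria for the 0.234 rule can be replaced by any superlinear number of random directions. With $\kappa d$ directions, a worst-case loss of order $\kappa^{-1/2}$ is unavoidable.

The exponent has a simple interpretation. A target can carry a perturbation of amplitude $\kappa^{-1/2}$ along each of $\kappa d$ well-separated directions, at a total cost of order $d$ in Fisher information. Each perturbation changes the acceptance probability in its own direction to first order, while a typical direction sees only a change of scale. Proposition 2 shows that clustering or weighting the directions does not remove this effect.

The results concern ESJD per iteration, with directions and probabilities that are fixed before the target and do not depend on the current state. They do not compare mixing times, or allow for the lower cost of sparse updates. Our constant $c$ is very small. We have not determined the best constants, or whether the lower bound persists for log-concave targets.

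## Appendix A. Proofs

### A.1. Some preliminary results

We use three standard facts about Gaussian polynomials of bounded degree [5]: orthogonality of the Wiener chaoses, the product formula for Wick powers, and equivalence of the $L^2$ and $L^4$ norms. The constants do not depend on the dimension, also for vector-valued polynomials.

**Lemma 1.** *Let $\|A\|_*,\|B\|_*\le1$.*

(a) *Contract one or more slots of $A$ with slots of $B$, leaving at least one free slot in each. The result has $\|\cdot\|_*$-norm at most 1.*

(b) *If $A$ has order at least 3 then $\int|A(u,u,\cdot)|^2p(du)\le g_4(p)$.*

(c) *If $2\le k\le q$ and $A$ has order greater than $k$, then $\mathbb E|A(W^{\otimes k},\cdot)|^2\le Cd^{-1/2}$.*

*Proof.* (a) Regard a flattening as a map from input slots to output slots. After exchanging $A$ and $B$ if necessary, $A$ has an input slot and $B$ has an output slot. The flattening is then a composition of two maps. The first sends the inputs of $A$ to its outputs and the contracted slots. The second sends the contracted slots and the inputs of $B$ to the outputs of $B$. Each is a flattening of $A$ or $B$ tensored with an identity, and so has norm at most 1.

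(b), (c) By (a), $|A(u^{\otimes k},\cdot)|^2=\langle A',u^{\otimes2k}\rangle$ for a tensor with $\|A'\|_*\le1$. This proves (b). For (c), we have $|A'|\le\sqrt d$ by (1), and
$$|\mathbb E\,W^{\otimes m}|^2=\mathbb E[(W\cdot\tilde W)^m]\le Cd^{-m/2}\qquad(m\le2q), \tag{7}$$
where $\tilde W$ is an independent copy of $W$. Take $m=2k$. ∎

**Lemma 2.** *In the setting of Section 4, $\eta\le C$ on the unit sphere, $\int\eta\,dp\le Cg_4(p)$, and $\mathbb E[\eta(W)]\le Cd^{-1/2}$.*

*Proof.* By (1) and Lemma 1, it suffices to bound $\eta(u)$ by $C\sum_i|B_i(u,u,\cdot)|^2$, for boundedly many tensors of order at least 3 with $\|B_i\|_*\le1$. The first two terms of $\eta$ have this form, since the maps $u\mapsto v'$ and $u\mapsto v''$ have norm at most 1.

For the third term, the product formula gives
$$|\partial_{v'}b(x')|^2=n^2\sum_{k=0}^{n-1}k!\binom{n-1}k^2\big\langle B_k(u,u,\cdot),{:}x'^{\otimes(2n-2-2k)}{:}\big\rangle .$$
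Here $B_k$ is a contraction over $k+1$ slots of two copies of $A$, with projections and $S$ applied in the appropriate slots. So $\|B_k\|_*\le1$ by Lemma 1(a). The term $k=n-1$ is the mean, and the variance is at most $C\sum_{k<n-1}|B_k(u,u,\cdot)|^2$. ∎

### A.2. Proof of Proposition 1

Call a unit vector $u$ *balanced* if $|u'|,|u''|\ge\frac12$. We take $\varepsilon$ small enough that $s:=|v'|\in[\frac14,\frac{\sqrt3}2]$ for all balanced $u$, where $v=Su$. Fix $t_0>3$ such that $2t^2\Phi(-t/8)\le1$ for $t\ge t_0$, and put
$$\theta(u):=A(v'',v',\dots,v').$$
Note that $\theta^2\le\min(1,\eta)$ on the unit sphere.

**Lemma 3.** *For the target (5), uniformly over balanced $u$ and $t\in[1,t_0]$,*
$$a(tu)=2\Phi(-t/2)+2\varepsilon\,\phi(t/2)\,\mathrm{He}_n(t/2)\,\theta(u)+O(\varepsilon^2\eta(u)).$$

*Proof.* Change variables by $S$, and compare the densities at $x\pm tv/2$. Put
$$z:=x'\cdot v'/s,\qquad\delta:=b(x'+tv'/2)-b(x'-tv'/2).$$
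Given $x'$, the two densities are multiples of Gaussian densities in $x''$ with identity covariance, whose centres differ by $D:=tv''-\varepsilon\delta$. Integrating out $x''$ gives
$$a(tu)=e^{-t^2s^2/8}\,\mathbb E[\Psi(tsz,|D|^2)], \tag{8}$$
where $x'$ is standard Gaussian on $\mathcal E$ and
$$\Psi(l,w):=\int e^{l/2}\phi(y-\tfrac12\sqrt w)\wedge e^{-l/2}\phi(y+\tfrac12\sqrt w)\,dy .$$
We have $0\le\Psi\le1$ and
$$\partial_w\Psi(l,w)=-\frac{e^{-w/8}}{2\sqrt w}\,\phi\Big(\frac l{\sqrt w}\Big).$$

Let $w_0:=t^2(1-s^2)\ge\frac14$. For all $l$ and all $w\ge0$,
$$|\Psi(l,w)-\Psi(l,w_0)-(w-w_0)\,\partial_w\Psi(l,w_0)|\le C(w-w_0)^2. \tag{9}$$
This follows from Taylor's theorem if $w\ge w_0/2$, and from boundedness otherwise. By (6),
$$|D|^2-w_0=-2\varepsilon t\,v''\cdot\delta+\varepsilon^2\zeta,\qquad\zeta:=|\delta|^2-t^2\,\mathbb E|\partial_{v'}b|^2 .$$

Expand $b=\sum_{k=0}^n\mathrm{He}_k(z)\,b_k$, where $b_k$ depends only on the component of $x'$ orthogonal to $v'$. The polynomial $b_k$ lies in the chaos of order $n-k$, and its coefficient tensor is a projection of $\binom nks^{-k}A(v'^{\otimes k},\cdot)$. Writing $\eta=\eta(u)$, we obtain
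$$\mathbb E|b_1|^2\le C,\qquad\mathbb E|b_k|^2\le C\eta\ \ (k\ge2),\qquad\mathbb E[(v''\cdot b_k)^2]\le C\eta\ \ (k\ge1),$$
and $v''\cdot b_n=s^{-n}\theta$.

With $f_k(z):=\mathrm{He}_k(z+ts/2)-\mathrm{He}_k(z-ts/2)$, we have
$$\delta=\sum_{k\ge1}f_k(z)\,b_k,\qquad t\,\partial_{v'}b=ts\sum_{k\ge1}\mathrm{He}_k'(z)\,b_k .$$
The terms with $k=1$ agree, so $\mathbb E|\delta-t\partial_{v'}b|^2\le C\eta$. Also $\mathbb E|\delta+t\partial_{v'}b|^2\le C$. Equivalence of norms and the definition of $\eta$ now give
$$\mathbb E[\zeta^2]\le C\eta,\qquad\mathbb E[(v''\cdot\delta)^2]\le C\eta .$$
So the remainder in (9) contributes $O(\varepsilon^2\eta)$ to (8).

The $b_k$ are mutually orthogonal and independent of $z$. Hence
$$\mathbb E[\zeta\mid z]=\sum_{k\ge2}\{f_k(z)^2-t^2s^2k\,k!\}\,\mathbb E|b_k|^2,\qquad\mathbb E[v''\cdot\delta\mid z]=s^{-n}\theta f_n(z).$$
The first of these has $L^1$ norm at most $C\eta$. It follows that
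$$a(tu)=e^{-t^2s^2/8}\Big(\mathbb E[\Psi(tsz,w_0)]-2\varepsilon ts^{-n}\theta\,\mathbb E[\partial_w\Psi(tsz,w_0)f_n(z)]\Big)+O(\varepsilon^2\eta).$$

The first term is the overlap of two standard Gaussian densities at distance $(t^2s^2+w_0)^{1/2}=t$, which is $2\Phi(-t/2)$.

For the second, $-2te^{-t^2s^2/8}\,\partial_w\Psi(tsz,w_0)\,\phi(z)$ equals $\phi(t/2)$ times the $N(0,1-s^2)$ density at $z$. Under that density, $\mathrm{He}_n(z+y)$ has mean $s^n\mathrm{He}_n(y/s)$. As $n$ is odd, $f_n$ has mean $2s^n\mathrm{He}_n(t/2)$. ∎

We now optimise the step length. Let $\chi(t):=2t^2\phi(t/2)\mathrm{He}_n(t/2)$, so that $\chi(\mu_*)\ne0$. Since $(\log h)''\le-2/t^2$, we have $h(t)\le h_*-c(t-\mu_*)^2$ on $[1,t_0]$. Also $\chi$ is Lipschitz there. Completing the square and using $\theta^2\le\eta$ gives, for balanced $u$ and $t\in[1,t_0]$,
$$t^2a(tu)\le h_*+\varepsilon\chi(\mu_*)\theta(u)+C\varepsilon^2\eta(u). \tag{10}$$

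For small $\varepsilon$ the right-hand side exceeds 1, so (10) also holds for $t<1$. It holds for $t>t_0$ because the marginal of $x'$ gives $a(tu)\le2\Phi(-ts/2)$.

For any unit vector $u$, the marginal of $u\cdot X$ and Chebyshev's inequality give
$$t^2a(tu)\le t^2\,\mathbb P(|u\cdot(X-\mathbb EX)|\ge t/2)\le4\operatorname{var}(u\cdot X)\le C .$$

Let $\theta_0(u):=A(u'',u',\dots,u')$. Since $\|S-I\|\le C\varepsilon^2$, the difference $\theta-\theta_0$ is the form of a tensor with $\|\cdot\|_*$-norm at most $C\varepsilon^2$. Integrating (10) and using Lemma 2,
$$J(\pi,p)\le h_*+\varepsilon\chi(\mu_*)\!\int\theta_0\,dp+C\varepsilon^2(g_4+g_r)+C\,p(\text{not balanced}). \tag{11}$$

It remains to choose the parameters. Take $r\in\{4,q\}$ with the larger value of $g_r$. Choose a symmetric $A$ with $\|A\|_*\le1$ and
$$\int A(u,\dots,u)\,p(du)=-\operatorname{sgn}(\chi(\mu_*))\,g_r .$$

Let $\mathcal E$ be a uniformly random subspace of dimension $\lfloor d/2\rfloor$. For a fixed unit vector $u$, we have $u'=|u'|^2u+|u'||u''|\omega$, where $\omega$ is uniform on the unit sphere of $u^\perp$ and $|u'|^2\to\frac12$ in probability. So $u$ is balanced with probability tending to 1. Moreover, $\mathcal E$ can be coupled with $W$ so that all moments of $|u'-(u+W)/2|$ tend to 0. Therefore
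$$\mathbb E_{\mathcal E}[\theta_0(u)]=2^{-r}\,\mathbb E[A(u-W,u+W,\dots,u+W)]+o(1)=2^{-r}A(u,\dots,u)+o(1),$$
uniformly in $u$ and $A$. Indeed, by (1) and (7), a term with $k$ copies of $W$ has mean $O(d^{-k/4})$ if $1\le k<r$, and $O(d^{1/2-r/4})$ if $k=r$.

Averaging (11) over $\mathcal E$ shows that some $\mathcal E$ satisfies
$$J(\pi,p)\le h_*-\big(2^{-r}|\chi(\mu_*)|\,\varepsilon-C\varepsilon^2\big)g_r+o(1).$$
Take $\varepsilon$ to be a sufficiently small absolute constant. The other properties of the targets were proved in Section 4. ∎

### A.3. Proof of Proposition 2

Put $\rho:=1/\kappa$ and $m_j:=dp_j$, and discard indices with $p_jv_j=0$. Applying $P_0$ in every slot shows that, for every nonzero tensor $A$ of order $r$,
$$g_r\ge\|A\|_*^{-1}\sum_kp_kA(v_k,\dots,v_k).$$

We measure the clustering of directions around $v_j$ by
$$\Lambda_s(j):=\sum_km_k|v_j\cdot v_k|^s\quad(s\ge2),\qquad\Lambda_1(j):=2 .$$
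Then $\Lambda_2(j)\le2$, and $\Lambda_s(j)$ is nonincreasing in $s$. Hölder's inequality gives
$$\Lambda_s(j)\le2\Lambda_r(j)^{(s-2)/(r-2)}\qquad(2\le s\le r,\ r>2). \tag{12}$$

For every tensor $B$ of order $s$,
$$\sum_j\frac{m_j}{\Lambda_s(j)}\langle B,v_j^{\otimes s}\rangle^2\le|B|^2. \tag{13}$$
For $s=1$ this is the hypothesis. For $s\ge2$, the Gram matrix of the vectors $(m_j/\Lambda_s(j))^{1/2}v_j^{\otimes s}$ has norm at most 1, because its quadratic form at $(y_j)$ is at most
$$\frac12\sum_{j,k}|v_j\cdot v_k|^s\Big(\frac{y_j^2m_k}{\Lambda_s(j)}+\frac{y_k^2m_j}{\Lambda_s(k)}\Big)=\sum_jy_j^2 .$$

By (13) and the Cauchy–Schwarz inequality, a flattening of $\sum_jm_jw_jv_j^{\otimes(s+t)}$ into $s$ and $t$ slots has norm at most
$$\max_j|w_j|\{\Lambda_s(j)\Lambda_t(j)\}^{1/2}. \tag{14}$$

*Step 1: clustered directions.* Let $r\in\{4,q\}$. By (12) and monotonicity, $\Lambda_s\Lambda_t\le4\Lambda_r^{(r-4)/(r-2)}$ whenever $s+t=r$. The weights $w_j=\frac12\Lambda_r(j)^{-(r-4)/(2r-4)}$ thus give a tensor of norm at most 1. Since $r$ is even,
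$$g_r\ge\frac12\sum_jp_j\Lambda_r(j)^{r/(2r-4)}. \tag{15}$$
In particular,
$$g_4\ge\frac d2\sum_jp_j^2|v_j|^8\ge\frac\rho2\Big(\sum_jp_j|v_j|^4\Big)^2\ge c\rho .$$
We may therefore assume that $\rho$ is below any given absolute constant.

Let $\mathcal I$ be the set of $j$ with $\Lambda_4(j)\le\rho^{1/2}$ and $\Lambda_q(j)\le\rho^{1-2/q}$. If the remaining indices have total probability at least $\frac1{16}$, then (15) gives $g_4+g_q\ge\sqrt\rho/32$, and we are done. So assume otherwise. Then
$$\sum_{j\in\mathcal I}p_j|v_j|^2\ge\tfrac1{16}. \tag{16}$$
By (12), the numbers $\beta_s:=\max_{j\in\mathcal I}\Lambda_s(j)$ satisfy
$$\beta_1=2,\qquad\beta_s\le2\rho^{(s-2)/q}\ \ (2\le s\le q),\qquad\beta_3\le2\rho^{1/4},\qquad\beta_s\le\rho^{1/2}\ \ (s\ge4). \tag{17}$$

From now on, sums over $j$ run over $\mathcal I$. Define
$$A_0:=\rho^{-1/2}\sum_jm_jv_j^{\otimes q}.$$
By (14) and (17), every flattening of $A_0$ with at least three slots on each side has norm at most $C$. The next two steps deal with sides of two slots and of one slot.

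*Step 2: two slots.* Consider the positive semidefinite operator on matrices
$$\mathcal K(B):=\sum_jm_j(v_j^\top Bv_j)\,v_jv_j^\top .$$
It has norm at most 2 by (13), and it preserves the semidefinite order. Let $\Pi$ be its spectral projection for the eigenvalues above $\tau:=\rho^{4/q}$. Define the symmetric matrices
$$K_j:=\Pi(v_jv_j^\top),\qquad L_j:=\mathcal K(v_jv_j^\top)\succeq0 .$$
Since $\langle v_jv_j^\top,L_j\rangle\le\Lambda_4(j)\le\rho^{1/2}$,
$$|K_j|\le\rho^{1/4-2/q},\qquad|L_j|\le\sqrt2\,\rho^{1/4}. \tag{18}$$

For any matrix $B$,
$$\sum_jm_j\langle B,K_j\rangle^2=\langle B,\Pi\mathcal KB\rangle\le\tau^{-2}\langle B,\mathcal K^3B\rangle=\tau^{-2}\sum_jm_j\langle B,L_j\rangle^2 .$$
Take $B=xe_i^\top$ and sum over an orthonormal basis $(e_i)$. We have $L_j^2\preceq|L_j|L_j$ and $\sum_jm_jL_j\preceq\mathcal K(2I)\preceq4I$. Hence
$$\sum_jm_j|K_jx|^2\le6\rho^{1/4-8/q}|x|^2. \tag{19}$$

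For each pair $\sigma$ of slots, obtain $A_\sigma$ from $A_0$ by replacing the factor $v_j\otimes v_j$ in those slots by $K_j$. Set
$$A:=A_0-\sum_\sigma A_\sigma .$$
We claim that every flattening of $A_\sigma$, other than the one separating $\sigma$ from its complement, has norm at most $C$. There are two cases.

1. The $q-2$ slots outside $\sigma$ are divided into $s\ge1$ and $t\ge1$. By (17), $\beta_s\beta_t\le C\rho^{1-6/q}$; to check this, consider $\min(s,t)\le2$, $\min(s,t)=3$ and $\min(s,t)\ge4$ in turn. When the flattening is tested against tensors $B$ and $B'$, its $j$th term is at most
$$\rho^{-1/2}m_j|K_j|\,|B(v_j^{\otimes s},\cdot)|\,|B'(v_j^{\otimes t},\cdot)|.$$
Applying (13) componentwise, and then (18), bounds the norm by
$$\rho^{-1/2}\rho^{1/4-2/q}(\beta_s\beta_t)^{1/2}\le C\rho^{1/4-5/q}\le C .$$

2. One side consists of a single slot of $\sigma$. By (13) and (19), the squared norm is at most
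$$6\rho^{-1}\rho^{1/4-8/q}\beta_{q-2}\le12\rho^{1/4-12/q}\le12,$$
since $q\ge48$.

For the flattening that separates $\sigma$ from its complement, we consider $A_0-A_\sigma$ instead. We have
$$\sum_jm_j\langle B,v_jv_j^\top-K_j\rangle^2=\langle B,(I-\Pi)\mathcal KB\rangle\le\tau|B|^2 .$$
This flattening of $A_0-A_\sigma$ therefore has squared norm at most $\rho^{-1}\tau\beta_{q-2}\le2$.

For an orthogonal projection $P$, let a superscript $P$ denote application of $P$ in every slot. The bounds above imply
$$\|A^P\|_*\le C+\sup_{|x|=1}|A_0^P(x,\cdot)|. \tag{20}$$

*Step 3: one slot.* Define
$$F(P):=\frac{|A_0^P|^2}d=\frac1\rho\sum_{j,k\in\mathcal I}p_jm_k(v_j\cdot Pv_k)^q .$$
If $\dim\ker P\le d/64$, then (16) and the hypothesis give $\sum_jp_j|Pv_j|^2\ge\frac1{32}$. Keeping the diagonal terms, and using $N\le d/\rho$ and Jensen's inequality,
$$F(P)\ge\Big(\sum_jp_j|Pv_j|^q\Big)^2\ge c_0:=32^{-q}. \tag{21}$$

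Let $C_1:=(128/c_0)^{1/2}$, and start with $P=I$. While there is a unit vector $x$ in the range of $P$ with $|A_0^P(x,\cdot)|>C_1F(P)$, replace $P$ by $P-xx^\top$. Each replacement lowers $F$ by at least $C_1^2F^2/d$, and so raises $1/F$ by at least $C_1^2/d$. After $\lfloor d/64\rfloor\ge d/128$ replacements we would have $1/F>1/c_0$, contradicting (21). The procedure therefore stops earlier. By (20) and (21), the final projection satisfies
$$F(P)\ge c_0,\qquad\|A^P\|_*\le CF(P). \tag{22}$$

*Step 4: evaluating the tensor.* Let
$$\Sigma_s:=\sum_{j\in\mathcal I}\sum_kp_jm_k|v_j\cdot Pv_k|^s,$$
where $k$ runs over all indices. Then $\Sigma_2\le2$ and $\Sigma_q\ge\rho F(P)\ge c_0\rho$. By Hölder's inequality,
$$\Sigma_{q-2}\le2\Sigma_q^{1-2/(q-2)}\le C\rho^{-2/(q-2)}\Sigma_q .$$
Using (18),
$$\sum_kp_kA^P(v_k,\dots,v_k)\ge\rho^{-1/2}\Big\{\Sigma_q-\binom q2\rho^{1/4-2/q}\Sigma_{q-2}\Big\}.$$
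As $\frac14-\frac2q-\frac2{q-2}>0$, for small $\rho$ the right-hand side is at least
$$\tfrac12\rho^{-1/2}\Sigma_q\ge\tfrac12\sqrt\rho\,F(P).$$
Dividing by the norm bound in (22) gives $g_q\ge c\sqrt\rho$. ∎

### A.4. Proof of Theorem 1

We choose the target separately in each dimension $d\ge64$. The matrix $d\int uu^\top p(du)$ has trace $d$. Let $P_0$ be its spectral projection for the eigenvalues at most 2, so that $\dim\ker P_0<d/2$.

If $\int|P_0u|^2p(du)\ge\frac18$, then Propositions 1 and 2 give a target with
$$J(\pi,p)\le h_*-c/\sqrt\kappa+o(1).$$

Otherwise, choose a subspace of dimension $\lfloor d/2\rfloor$ containing $\ker P_0$. Let $\pi$ be Gaussian, with precision $B$ equal to $\frac32$ on this subspace and $\frac12$ on its orthogonal complement. Such targets have all the required properties with $\tilde M^2=\tilde H=d$. For a unit vector $u$, convexity gives
$$\frac1{u^\top Bu}\le\frac1{\frac32-|P_0u|^2}\le\frac23+\frac43|P_0u|^2 .$$
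Hence $J(\pi,p)=h_*\int(u^\top Bu)^{-1}p(du)\le\frac56h_*$. ∎

### A.5. Proof of Theorem 2

*The directions.* Let $\psi(\xi):=\mathbb E[\cos(\sqrt d\,\xi\cdot U)]$, with $U$ uniform on the sphere, and let $\hat\psi(\xi)$ be the corresponding average over $u_1,\dots,u_N$. Put
$$\gamma:=\sup_{\xi\in\mathbb R^d}\frac{|\hat\psi(\xi)-\psi(\xi)|}{(1+|\xi|)^{1/2}}.$$

The vector $\sqrt d\,U$ is sub-Gaussian with an absolute constant [15, Theorem 3.4.6]. So the process $\hat\psi-\psi$, which vanishes at 0, has sub-Gaussian increments for the metric $CN^{-1/2}\min(1,|\xi-\tilde\xi|)$. Dudley's inequality [15, Theorem 8.1.3] gives, for $k\ge0$,
$$\mathbb E\sup_{|\xi|\le2^k}|\hat\psi-\psi|\le\frac C{\sqrt N}\int_0^1\{d\log(3\cdot2^k/s)\}^{1/2}ds\le C\sqrt{(k+1)d/N}.$$
Summing over dyadic shells gives $\mathbb E\gamma\le C\sqrt{d/N}$.

Changing one $u_j$ changes $\gamma$ by at most $2/N$. The bounded differences inequality yields
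$$\mathbb P\big(\gamma>\mathbb E\gamma+\sqrt{d/N}\big)\le e^{-d/2}.$$
Also, by [15, Theorem 4.6.1], $\|(d/N)\sum_ju_ju_j^\top-I\|\le C\sqrt{d/N}$ with probability at least $1-2e^{-d}$. By the Borel–Cantelli lemma, almost surely, for all large $d$,
$$\gamma\le C\sqrt{d/N},\qquad\Big\|\frac dN\sum_ju_ju_j^\top-I\Big\|\le C\sqrt{d/N}. \tag{23}$$
Fix directions satisfying (23). This event does not involve the target.

*Part (a).* The function $a$ is continuous and even, with $a(0)=1$. It is positive definite, since
$$a(y-\tilde y)=\int_0^\infty\!\!\int\mathbf 1\{\pi(x+y)>s\}\,\mathbf 1\{\pi(x+\tilde y)>s\}\,dx\,ds .$$
By Bochner's theorem, there is a random vector $\Xi$ with $a(\ell y)=\mathbb E[\cos(\sqrt d\,\Xi\cdot y)]$. Applying (2) to the Gaussian proposal $\mu\ell W$ gives
$$\mathbb E[e^{-\mu^2|\Xi|^2/2}]\to2\Phi(-\mu/2)\qquad(\mu>0).$$

By the continuity theorem for Laplace transforms [6], $|\Xi|$ converges in distribution to a variable $V$ whose law does not depend on the target. Moreover,
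$$\mathbb P(V>1/\mu)\le C\{1-2\Phi(-\mu/2)\}\le C\mu,$$
so $\mathbb E[V^{1/2}]<\infty$.

Take $\Xi$ independent of $R$. Then $\mathbb E[a(Y)]=\mathbb E[\hat\psi(\mu R\Xi)]$. Since $\psi(\xi)-e^{-|\xi|^2/2}\to0$ uniformly for bounded $|\xi|$, we have $\mathbb E[\psi(\mu R\Xi)]\to2\Phi(-\mu/2)$. The two expectations differ by at most
$$\mathbb E\big[2\wedge\gamma(1+\mu|R||\Xi|)^{1/2}\big].$$
By (23) and convergence in distribution, the upper limit of this is at most
$$C\sqrt\rho\;\mathbb E[(1+\mu V)^{1/2}]\le C\sqrt{(1+\mu)\rho}.$$

*Part (b).* Equation (2) follows from (a). Let $B:=T/\operatorname{tr}T$ and $\Theta:=d\,u_\iota^\top Bu_\iota$. For $s>0$ and $\xi\sim N(0,sB)$, we have $|\xi|^2\to s$ in probability, because $\operatorname{tr}B^2\le\|B\|\to0$. Since $\gamma\to0$,
$$\mathbb E[e^{-s\Theta/2}]=\mathbb E[\hat\psi(\xi)]\to e^{-s/2}.$$
So $\Theta\to1$ in probability. By (23), $\mathbb E\Theta\to1$. As $\Theta\ge0$, the convergence holds in $L^1$, and by independence $R^2\Theta\to1$ in $L^1$ as well. The left-hand side of (3) equals $\mu^2\,\mathbb E[R^2\Theta\,a(Y)]$, which therefore tends to $h(\mu)$. ∎
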